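# On the Convergence Rate of the ECP Method for Convex Nonsmooth MINLP

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extended cutting plane (ECP) method with arbitrary subgradients is known to converge for convex nonsmooth MINLP problems. We determine its worst-case rate for problems with a linear objective, $n\ge2$ bounded continuous variables and a finite set $Y$ of integer assignments. For fixed dimension, Lipschitz constant and radius, the feasibility tolerance $\epsilon$ is reached in $O(|Y|\epsilon^{-(n-1)/2})$ iterations, and this order is attained. We then show that no rule for choosing MILP solutions or subgradients removes the slow convergence. If $|Y|$ is at least of order $\epsilon^{-(n-1)/2}$, the same order is attained by problems that leave the method no choices. With a fixed set of at least $10n^4$ assignments, such problems can still require $\epsilon^{-n/2+O(\log n/\log\log n)}$ iterations. These problems depend on $\epsilon$ and have linear constraints containing both continuous and integer variables.

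**Keywords:** Convex nonsmooth MINLP; Extended cutting plane algorithm; Iteration complexity; Lower bound; Subgradient

## 1 Introduction

Convex Mixed-Integer NonLinear Programming (MINLP) problems are often solved through a sequence of mixed-integer linear (MILP) relaxations. Two standard methods of this type are Outer Approximation (OA) [5, 8] and the Extended Cutting Plane (ECP) method [16], which descends from Kelley's method [10].

Eronen, Mäkelä and Westerlund [6, Theorem 3.2] proved that the ECP method converges to a global optimum when arbitrary subgradients are used (see also [7]). Nonsmooth versions of OA have been developed since (see e.g. [3, 15]), and ECP cuts have been used to prevent OA from cycling [14]. These works give no rate for the ECP method. The best upper bound we know of comes from the packing argument for Kelley's method [11, Proposition 1]. Applied to each integer assignment, it gives $O(|Y|\epsilon^{-n})$ iterations.

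Two kinds of lower bounds are classical. Hijazi, Bonami and Ouorou [9] showed that OA may need exponentially many iterations in the number of binary variables. Nemirovski's example (see [13, Section 3.3]) makes Kelley's method slow by choosing badly among the many minimizers of its model. Neither tells how the ECP method depends on $\epsilon$ when ties are broken well. Oracle lower bounds cannot give a polynomial dependence, since in fixed dimension other methods need only $O(\log(1/\epsilon))$ oracle calls under an interior point assumption [1].

In this paper we strengthen the theorem of [6] to a sharp rate, for $n\ge2$ and a linear objective. The constants below depend on $n$, the Lipschitz constant and the radius of the domain.

- Every run stops after $O(|Y|\epsilon^{-(n-1)/2})$ iterations (Theorem 3.1). For every $Y$ and small $\epsilon$, some run attains this order (Theorem 4.1).
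- If $|Y|$ is at least of order $\epsilon^{-(n-1)/2}$, the order is attained, for a suitable $Y$, by a problem in which every MILP solution and every subgradient used is unique (Theorem 4.2).
- For a suitable fixed $Y$ with $|Y|\ge10n^4$, problems with this uniqueness property attain the exponent $n/2-O(\log n/\log\log n)$ (Theorem 4.3).

The upper bound adapts the enclosing sphere argument of Dudley [4] and of Bronshtein and Ivanov [2], which has also been used for adaptive approximation of convex bodies [12]. Theorem 4.1 is a mixed-integer variant of Nemirovski's idea. The main new ingredient is in the last two results. A cut that is deep at one integer assignment can be arbitrarily shallow at another, where it steers the next MILP solutions.

Section 2 fixes the problem and the notation. The upper bound is proved in Section 3 and the lower bounds in Section 4. Section 5 gives an example with one binary variable, and Section 6 concludes.

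## 2 The optimization problem

We consider the problem

$$\begin{array}{ll}\min & c^Tz\\ \text{s.t.} & g(z)\le0,\\ & z=(x,y)\in L.\end{array}\tag{P}$$

Here $g:\mathbb R^n\times\mathbb R^m\to\mathbb R$ is convex, $X\subset\mathbb R^n$ is a polytope, $Y\subset\mathbb Z^m$ is finite, and $L$ consists of the points of $X\times Y$ that satisfy finitely many linear constraints. As in [6], these constraints may contain both $x$ and $y$. The elements of $Y$ are called *assignments*. We assume that (P) is feasible and that $n\ge2$.

Several convex constraints are handled by taking their maximum. A convex objective $f$ is handled by minimizing a new bounded variable $\mu$ subject to $f-\mu\le0$. Thus the problem of [6] has the form (P), with $\mu$ counted among the continuous variables.

Norms are Euclidean unless marked otherwise, and $B(0,r)$ is the closed ball of radius $r$. After a translation, we fix $r,K>0$ such that

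$$X\subset B(0,r),\qquad \|\xi_x\|\le K\quad\text{for all }(\xi_x,\xi_y)\in\partial g(z),\ z\in L.$$

Such numbers exist because $L$ is compact. We shall use the following standard estimate.

**Lemma 2.1.** For $h\ge2$ and $\delta>0$ there are at least $(2\delta)^{-(h-1)/2}$ unit vectors in $\mathbb R^h$ whose pairwise inner products are at most $1-\delta$.

**Proof:** Take a maximal subset of the unit ball of $\mathbb R^{h-1}$ with mutual distances at least $\sqrt{2\delta}$. The balls of radius $\sqrt{2\delta}$ around its points cover the unit ball, so it has at least $(2\delta)^{-(h-1)/2}$ points. Lifting them to the upper hemisphere does not decrease distances. □

## 3 Convergence rate of the ECP method

The algorithm is that of [6], with iterations numbered from one.

**ECP Algorithm 3.1.**

*Step 0.* Choose $\epsilon_g\ge0$. Put $\Omega_1=L$ and $k=1$.

*Step 1.* Find a minimizer $z^k=(x^k,y^k)$ of $c^Tz$ on $\Omega_k$.

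*Step 2.* If $g(z^k)\le\epsilon_g$, stop.

*Step 3.* Choose any $\xi^k\in\partial g(z^k)$ and put
$$l_k(z)=g(z^k)+(\xi^k)^T(z-z^k),\qquad \Omega_{k+1}=\{z\in\Omega_k\mid l_k(z)\le0\}.$$

*Step 4.* Increase $k$ by one and return to Step 1.

Write $g_k=g(z^k)$. If $i<j$ and $y^i=y^j$, then $l_i(z^j)\le0$ and $l_j(z^i)\le g_i$. In other words,

$$(\xi^i_x)^T(x^i-x^j)\ge g_i,\qquad(\xi^j_x)^T(x^j-x^i)\ge g_j-g_i.\tag{1}$$

We first count iterates that have similar violations and similar slopes.

**Lemma 3.1.** Let $0<\gamma\le2r\kappa$ and $y\in Y$. At most $2n(20r\kappa/\gamma)^{(n-1)/2}$ indices $i$ satisfy
$$y^i=y,\qquad\gamma<g_i\le\tfrac98\gamma,\qquad\tfrac12\kappa<\|\xi_x^i\|\le\kappa.$$

**Proof:** For each such $i$, choose $t_i>0$ so that $p^i=x^i+t_i\xi^i_x$ has norm $3r$. Then $2r\le t_i\|\xi_x^i\|\le4r$, and hence $2r/\kappa\le t_i\le8r/\kappa$. For two such indices $i<j$, (1) gives

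$$\begin{aligned}(p^i-p^j)^T(x^i-x^j)&\ge\|x^i-x^j\|^2+t_ig_i+t_j(g_j-g_i)\\&\ge\|x^i-x^j\|^2+\frac{2r\gamma}{\kappa}-\frac{8r}{\kappa}\cdot\frac\gamma8.\end{aligned}$$

The left side is at most $\|x^i-x^j\|^2+\frac14\|p^i-p^j\|^2$. Therefore $\|p^i-p^j\|\ge2\delta$, where $\delta=\sqrt{r\gamma/\kappa}\le\sqrt2\,r$.

The open balls of radius $\delta$ around the points $p^i$ are disjoint and lie between the spheres of radii $3r-\delta$ and $3r+\delta$. Their number is at most

$$\frac{(3r+\delta)^n-(3r-\delta)^n}{\delta^n}\le2n\left(\frac{(3+\sqrt2)r}{\delta}\right)^{n-1}.$$

The claim follows from $(3+\sqrt2)^2<20$. □

Summing over all scales gives the rate.

**Theorem 3.1.** Let $\epsilon>0$. In every run of Algorithm 3.1 on (P), the number of iterates with $g(z^k)>\epsilon$ is at most

$$|Y|\left(1+120\,n\left(\frac{20Kr}{\epsilon}\right)^{(n-1)/2}\right).\tag{2}$$

If $\epsilon_g=\epsilon$, the algorithm stops after at most one further iteration. Its last point lies in $L$, satisfies $g\le\epsilon$, and has objective value at most the optimal value of (P).

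**Proof:** Fix $y$ and a finite nonempty set of indices with $y^i=y$ and $g_i>\epsilon$, and remove its largest element. By (1), the remaining indices satisfy $g_i\le2r\|\xi_x^i\|$. Each of them is therefore counted in Lemma 3.1 for some $\kappa=2^{-a}K$ and $\gamma=(9/8)^b\epsilon$, where $a,b\ge0$ are integers and $\gamma\le2r\kappa$. Since $n\ge2$,

$$\sum_{a,b\ge0}\left(2^{-a}(8/9)^b\right)^{(n-1)/2}\le\frac1{(1-\sqrt{1/2})(1-\sqrt{8/9})}<60.$$

Summing over $y$ proves (2). Finally, $l_k\le g$ for all $k$, so every $\Omega_k$ contains the feasible set of (P). Hence $c^Tz^k$ never exceeds the optimal value. □

If $\epsilon_g=0$ and the run is infinite, (2) gives $g(z^k)\to0$. Every accumulation point is then feasible and optimal, which is Theorem 3.2 of [6]. In addition, for $T>2|Y|$,

$$\min_{k\le T}g(z^k)\le20Kr\left(\frac{240\,n|Y|}{T}\right)^{2/(n-1)}.$$

## 4 About the sharpness of the rate

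From now on $\epsilon_g=\epsilon$. Let $X^\circ\subset\mathbb R^n$ be a polytope with $B(0,1)\subset X^\circ\subset B(0,2)$. If the MILP solver may return any optimal point, sharpness is easy to prove.

**Theorem 4.1.** Let $Y\subset\mathbb Z^m\cap B(0,R)$ be nonempty, where $R\ge1$, and let $0<\epsilon\le1/(4R^2)$. There is a problem (P) with $K=4$ and $r=2$ on which some run takes at least $|Y|(4\epsilon)^{-(n-1)/2}$ iterations.

**Proof:** Take $c=0$, $L=X^\circ\times Y$ and
$$g(x,y)=\|x\|^2+\frac{\|y\|^2}{2R^2}-1+2\epsilon.$$
The points $(0,y)$ are feasible. Take vectors $\theta_s$ from Lemma 2.1 with $\delta=2\epsilon$, and consider all points $(\rho_y\theta_s,y)$, where $\rho_y^2=1-\|y\|^2/(2R^2)\ge\frac12$. At each of them $g=2\epsilon$. The cut made at one such point $(x,y)$ has the value
$$2\epsilon-\|x-x'\|^2-\frac{\|y-y'\|^2}{2R^2}\le0$$
at any other such point $(x',y')$. The algorithm may thus visit all of them. □

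A better choice among the MILP solutions would solve this problem at once. The next definition excludes that possibility.

**Definition 4.1.** A problem is *tie-free* for the tolerance $\epsilon$ if every MILP problem met by Algorithm 3.1 has exactly one solution and $g$ is differentiable at every point where a cut is made.

A tie-free problem has only one run. A lower bound on its length therefore holds for every exact MILP solver and every subgradient rule. We construct such problems by planning the run in advance.

**Lemma 4.1.** Let $z^1,\dots,z^T\in L$, where $T\ge2$, and let $l_1,\dots,l_T$ be affine functions. Put $\Omega_k=\{z\in L\mid l_i(z)\le0\text{ for }i<k\}$. Compare points lexicographically by the values of given linear functions $c_1,\dots,c_q$, and suppose that $z^1,\dots,z^T$ is strictly increasing. Assume for every $k$ that

**(a)** $l_k(z^k)>\epsilon$, $\ l_i(z^k)\le0$ for $i<k$, and $l_i(z^k)<l_k(z^k)$ for $i>k$;

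**(b)** every point of $\Omega_k$ that is lexicographically at most $z^k$ is one of $z^1,\dots,z^T$.

Then there is a vector $c$ such that (P) with $g=\max_{k<T}l_k$ is feasible and tie-free, and its run is $z^1,\dots,z^T$.

**Proof:** By (a), $\Omega_k$ contains $z^k$ but none of the earlier points. By (b), $z^k$ is its only lexicographic minimizer. The convex hull of $\Omega_k$ is a polytope whose vertices belong to $\Omega_k$. Hence $z^k$ is a vertex, and it is lexicographically smaller than the other vertices.

For small $\delta>0$, the point $z^k$ is therefore the only minimizer of $\sum_i\delta^ic_i$ on $\Omega_k$. One $\delta$ works for all $k$, and we use this sum as the objective. By (a), $g=l_k$ near $z^k$ when $k<T$, so the algorithm makes the cut $l_k$ there. Finally, $g(z^T)\le0$. □

Let $Y_M\subset\{0,1\}^M$ be the set of the $M$ standard unit vectors, and put $\operatorname{rank}(y)=\sum_iiy_i$. This set of assignments gives us two freedoms.

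First, an affine inequality $P(x)\le0$ can be imposed on any chosen set $C$ of assignments. We write it as $P(x)\le b(1-\sum_{i\in C}y_i)$ with $b$ large.

Second, an affine function has the same $x$-gradient at all assignments, but its constant term can be chosen separately for each. When we specify a cut on only some assignments, we choose its other constant terms so that it is nonpositive on $X$ there.

### 4.1 Many integer assignments

**Theorem 4.2.** Let $0<\epsilon\le\frac14$, $N=\lceil(4\epsilon)^{-(n-1)/2}\rceil$ and $M\ge4nN$. There is a tie-free problem with $Y=Y_M$, $K=1$ and $r=2$ that takes at least $\frac12M(4\epsilon)^{-(n-1)/2}$ iterations.

**Proof:** Let $X=X^\circ$. Take $\theta_1,\dots,\theta_N$ from Lemma 2.1 with $\delta=2\epsilon$. After a rotation and renumbering, their last coordinates satisfy $t_1<\dots<t_N$. Choose $0<\rho\le1$ with $2\rho\le t_{s+1}-t_s$ for all $s<N$, and put
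$$P_s(x)=t_s-x_n+\rho\|x-\theta_s\|_\infty.$$
This is a maximum of $2n$ affine pieces. We have $P_s(\theta_{s'})\le4$ for all $s'$, and $P_s(\theta_{s'})\le0$ for $s'\ge s$.

For each $s<N$ reserve $2n$ *helper* assignments, and impose $x=\theta_s$ on them. The other assignments are called *main*, and there are at least $M/2$ of them. They receive the lowest ranks and the constraint $P_1\le0$.

We compare points by $(x_n,\operatorname{rank})$. Round $s$ of the plan visits every main assignment at $\theta_s$, and then the helpers reserved for $s$, in order of rank.

A main assignment in round $s$ makes the cut $\theta_s^Tx-1+2\epsilon$ on itself. Each helper of round $s$ takes a different piece $P$ of $P_{s+1}$. Its cut equals $\frac\epsilon4P(x)$ on all main assignments and has the value $2\epsilon$ at its own point. All $x$-gradients have norm at most one. Each cut equals $2\epsilon$ at its own point, is at most $\epsilon$ at earlier points, and is nonpositive at later points. This gives (a).

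During round $s$, the inequality $P_s\le0$ is in force on the main assignments. Together with $x_n\le t_s$ it implies $x=\theta_s$. The only point of each helper is a planned point. Thus (b) holds, and Lemma 4.1 applies. □

For these values of $M$, the bound (2) is therefore sharp within a factor $C^n$, where $C$ is an absolute constant.

### 4.2 A fixed number of integer assignments

Each helper above is used only once. When $M$ is fixed, the helpers must be reused, and so they must also steer one another. We organize this by a tree.

Given integers $N_1,\dots,N_p\ge2$, a *node* of length $j\in\{0,\dots,p\}$ is a sequence $\nu=(s_1,\dots,s_j)$ with $1\le s_i\le N_i$. Its children are written $\nu s$. The root is the empty sequence $\emptyset$. Nodes of length $p$ are *leaves*, and they are ordered lexicographically. Every node is regarded as extending itself.

**Definition 4.2.** An *$(\epsilon,\lambda)$-tree* in $\mathbb R^d$ consists of points $u_\alpha\in[0,1]^d$ indexed by the leaves, affine functions $A_\nu$ indexed by the nodes, and coordinate functions $w_1,\dots,w_p$, with the following properties.

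**(T1)** $A_\emptyset\equiv0$ and $\|\nabla A_\nu\|\le1$. Moreover, $A_\nu(u_\alpha)=0$ if $\alpha$ extends $\nu$, and $A_\nu(u_\alpha)\le-3\epsilon$ otherwise.

**(T2)** There are numbers $o_\nu$ and $\tau>0$ such that, with $\tau_s=\tau\lambda^{2s}$, we have $w_j(u_\alpha)=o_\nu+\tau_s$ whenever $\alpha$ extends a node $\nu s$ of length $j$.

The function $A_\nu$ will confine the effect of a cut to the subtree of $\nu$. The coordinates $w_j$ will act as clocks.

**Lemma 4.2.** Let $h\ge2$, $n=d+2h$, $0<\epsilon\le1$ and $\lambda=2\sqrt n/\epsilon$. Suppose that there is an $(\epsilon,\lambda)$-tree in $\mathbb R^d$ with $N_j\le(6\epsilon)^{-(h-1)/2}$ for all $j$. For every $M>40np^3$ there is a tie-free problem with $X=[-1,1]^n$, $Y=Y_M$ and $K=3$ that takes at least
$$(M-40np^3)N_1\cdots N_p$$
iterations.

**Proof:** We construct a plan and verify the conditions of Lemma 4.1.

*The planned points.* Write $x=(u,v_+,v_-)\in\mathbb R^d\times\mathbb R^h\times\mathbb R^h$. By Lemma 2.1, there are unit vectors $\theta_s\in\mathbb R^h$, $s\le\max_jN_j$, with pairwise inner products at most $1-3\epsilon$.

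For each *level* $J\in\{1,\dots,p\}$, *side* $\sigma\in\{+,-\}$ and *parity* (odd or even), form a class of $10np^2$ helper assignments, and impose $v_{-\sigma}=0$ on it. The remaining $M-40np^3$ assignments form the main class. It has level $p+1$ and side $+$, and we impose $v_+=v_-=0$ on it. Assignments of higher level receive lower ranks.

A node $\nu s$ of length $j$ is *relevant* to a class of level $J$ if $j<J$, or if $j=J$ and $s$ has the parity of the class. Let $x_{\nu s,\sigma}$ be the point with $v_\sigma=\theta_s$, $v_{-\sigma}=0$ and $u=u_\alpha$, where $\alpha$ is the last leaf extending $\nu s$. The plan contains

- every main assignment at $(u_\alpha,0,0)$, for each leaf $\alpha$;
- every helper of level $J$ and side $\sigma$ at $x_{\nu s,\sigma}$, for each relevant node $\nu s$ of length $J$.

Thus every planned point has a leaf, and an assignment has at most one planned point per leaf. We sort the points by $(w_1,\dots,w_p,\operatorname{rank})$. By (T2), this is a strict ordering, first by leaf and then by rank.

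*The steering inequalities.* Let $H_\emptyset=\mathbb R^d$. For any other node $\nu$, let $H_\nu$ be the affine hull of the points $u_\alpha$ with $\alpha$ extending $\nu$. If $\nu$ has length $j$, then $A_\nu$ vanishes on $H_\nu$ and $w_1,\dots,w_j$ are constant there. Let $\varphi_\nu(u)$ be the maximum norm of the difference between $u$ and its orthogonal projection onto $H_\nu$.

Let $C$ be a class of level $J$ and side $\sigma$. For each relevant node $\nu s$ of length $j$ define, by downward induction on $j$,

$$P_{C,\nu s}(x)=o_\nu+\tau_s-w_j(u)+\Phi_{C,\nu s}(x),\tag{3}$$

$$\Phi_{C,\nu s}(x)=\begin{cases}\frac12\lambda^3\tau_s\|x-x_{\nu s,\sigma}\|_\infty,&j=J,\\[2pt] \rho\max\{\varphi_{\nu s}(u),F_{C,\nu s}(x)\},&j<J.\end{cases}$$

Here $F_{C,\mu}$ denotes $P_{C,\mu s'}$ for the first child $\mu s'$ of $\mu$ that is relevant to $C$, and $F_{C,\mu}=0$ if $\mu$ is a leaf. The number $\rho>0$ depends on $C$ and $\nu s$, and is so small that $\Phi_{C,\nu s}\le\tau_s$ on $X$ in the second case. Each $\Phi_{C,\nu s}$ is nonnegative, and each $P_{C,\nu s}$ is a maximum of at most $2np$ affine pieces. We claim that

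$$P_{C,\nu s}\le0\ \text{ at each planned point of $C$ whose leaf extends $\nu s'$ with $s'\ge s$.}\tag{4}$$

For $s'=s$ we must show that $\Phi_{C,\nu s}=0$ at the point. This is immediate if $j=J$. If $j<J$, then $u\in H_{\nu s}$, and $F_{C,\nu s}\le0$ by downward induction. For $s'>s$ and $j<J$, the claim follows from $2\tau_s\le\tau_{s+1}$. For $s'>s$ and $j=J$, parity gives $s'\ge s+2$, and the claim follows from $(1+\lambda^3)\tau_s\le\tau_{s+2}$.

We complete the definition of $L$ by imposing $F_{C,\emptyset}\le0$ on each class $C$. By (4), all planned points belong to $L$.

*The cuts and condition (a).* A main assignment visited at the leaf $\alpha$ makes the cut $A_\alpha(u)+2\epsilon$ on itself. By (T1), this cut is negative at the other planned points of that assignment.

Consider next the helpers visited at $\bar x=x_{\nu s,\sigma}$, where $\nu s$ has length $j$. If $s<N_j$, we distribute among them all pairs $(C,P)$ such that $C$ has side $-\sigma$, the node $\nu(s+1)$ is relevant to $C$, and $P$ is a piece of $P_{C,\nu(s+1)}$. There are at most $(4p+1)2np\le10np^2$ such pairs, so each helper needs to take at most one. The helper with the pair $(C,P)$ makes the cut

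$$\begin{array}{ll}A_\nu(u)+\theta_s^Tv_\sigma-1+2\epsilon+\eta\,(P(x)-P(\bar x))&\text{on itself,}\\[2pt] A_\nu(u)+\theta_s^Tv_\sigma+\eta P(x)&\text{on the class }C.\end{array}\tag{5}$$

The two lines have the same $x$-gradient, and $v_\sigma=0$ on $C$. A helper without a pair uses only the first line, with $P=0$. We choose $\eta>0$ so small that $\eta|P|\le\epsilon/2$ on $X$ and $\eta\|\nabla P\|\le1$ for all pieces. Every $x$-gradient then has norm at most 3.

The cut (5) equals $2\epsilon$ at its own point. Any other planned point of the same helper has a different parent node or a different index $s$. The cut is therefore at most $-3\epsilon+2\epsilon+\epsilon=0$ there.

At planned points of $C$ the cut is at most $\epsilon/2$, and it is negative if the leaf does not extend $\nu$. The planned points of $C$ whose leaves extend $\nu s'$ with $s'\le s$ precede the helper's point. For $s'=s$, this holds because $C$ either has a higher level than the helper or has no such point. Thus (4) shows that the cut is nonpositive at all later points of $C$.

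Every cut now equals $2\epsilon$ at its own point, is at most $\epsilon$ at earlier points, and is nonpositive at later points. This proves (a).

*Condition (b).* Let $z^k$ have the leaf $\alpha=(s_1,\dots,s_p)$, and put $\nu_j=(s_1,\dots,s_j)$. Let $(x,y)\in\Omega_k$ be lexicographically at most $z^k$. Suppose that $y$ belongs to the class $C$, of level $J$ and side $\sigma$. We show by induction that

$$u\in H_{\nu_j}\quad\text{and}\quad F_{C,\nu_j}(x)\le0\qquad(0\le j<J).\tag{6}$$

For $j=0$ this follows from the definition of $L$. Assume (6) for $j-1$, where $j\le\min\{J,p\}$, and write $\nu=\nu_{j-1}$ and $s=s_j$. The first $j-1$ clocks agree at $u$ and $u_\alpha$, so

$$w_j(u)\le o_\nu+\tau_s.\tag{7}$$

We also have

$$P_{C,\nu s'}(x)\le0\quad\text{for every relevant child }\nu s'\text{ with }s'\le s.\tag{8}$$

For the first relevant child, this is part of (6). For any other, the helpers at $\nu(s'-1)$ were visited before $z^k$. Their cuts (5) give (8), because $A_\nu(u)=0$ and $v_{-\sigma}=0$.

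If $j<J$, then (3), (7) and (8) imply $\Phi_{C,\nu s}(x)=0$, which is (6) for $j$. This completes the induction. For the main class we obtain $u=u_\alpha$, so $(x,y)$ is planned.

For a helper we use (7) and (8) with $j=J$. There are three cases.

1. The index $s$ has the parity of $C$. Then $\Phi_{C,\nu s}(x)=0$, so $x=x_{\nu s,\sigma}$ and $(x,y)$ is planned.

2. The parities differ and $s=1$. Then $F_{C,\nu}=P_{C,\nu2}$, and (6) gives $w_j(u)\ge o_\nu+\tau_2$. This contradicts (7).

3. The parities differ and $s>1$. Then $y$ has already been visited at $x_{\nu(s-1),\sigma}$. Its own cut gives $\theta_{s-1}^Tv_\sigma\le1-\epsilon$, and hence $\|v_\sigma-\theta_{s-1}\|_\infty\ge\epsilon/\sqrt n$. Now (8) with $s'=s-1$ gives
$$w_j(u)\ge o_\nu+\tau_{s-1}+\frac{\lambda^3\epsilon}{2\sqrt n}\,\tau_{s-1}=o_\nu+\tau_{s-1}+\tau_s,$$
which again contradicts (7).

Thus (b) holds. Lemma 4.1 applies, and the visits to the main class give the stated number of iterations. □

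It remains to find a tree with many leaves but few children per node. We enumerate grid points digit by digit and separate them by the usual lifting to a paraboloid. Each level of the tree needs two auxiliary numbers. To save dimensions, we store them as small displacements of coordinates whose digits have already been chosen.

**Lemma 4.3.** Let $t\ge2$ and $I\ge1$ be integers. Let $a_i=2t^i$ for $0\le i<I$, and let $a_I$ be an integer with $1\le a_I\le2t^I$. Put $a=a_1+\dots+a_I$ and $d=a+I+2$. There is $c_0>0$ such that, for all sufficiently small $\epsilon>0$ and all $\lambda\ge2$, there is an $(\epsilon,\lambda)$-tree in $\mathbb R^d$ with
$$2p\le d,\qquad N_j\le(6\epsilon)^{-t},\qquad N_1\cdots N_p\ge c_0\,\epsilon^{-a/2}.$$

**Proof:** We first work in unscaled coordinates $u=(u^0,\dots,u^I,q_1,\dots,q_I)$, where $u^i\in\mathbb R^{a_i}$ and $q_i\in\mathbb R$.

*The nodes.* Divide the levels $1,\dots,p$ into consecutive blocks $i=1,\dots,I$, where block $i$ has $p_i=t^{i-1}$ levels. The vector $u^{i-1}$ has $2p_i$ coordinates. Give two of them, denoted by $w_j$ and $e_j$, to each level $j$ of block $i$. In particular, $2p\le d$.

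Let $R$ be so large that $\beta_i=\lfloor R^{1/p_i}/3\rfloor\ge2$ for all $i$. The successive levels $j$ of block $i$ have the scales
$$D_j=(3\beta_i)^{p_i-1},\ \dots,\ 3\beta_i,\ 1.$$
At such a level, the index $s_j$ enumerates the digit vectors $\omega_j\in\{0,3,\dots,3(\beta_i-1)\}^{a_i}$. Thus $N_j=\beta_i^{a_i}$.

If the length $j$ of $\nu$ lies in block $i$, put $b_\nu=\sum D_{j'}\omega_{j'}$, where the sum is over the levels $j'\le j$ of that block. Let $\nu^-$ be the ancestor of $\nu$ at the end of block $i-1$. For $i=1$ this is the root, and we put $b_\emptyset=0\in\mathbb R^{a_0}$.

*The points.* Let $\alpha=(s_1,\dots,s_p)$ be a leaf with initial segments $\nu_j$. We define $u_\alpha$ by
$$u^i=b^i+f^i\quad(0\le i\le I),\qquad q_i=\|u^i\|^2\quad(1\le i\le I).$$
Here $b^0=0$, and $b^i=b_{\nu_j}$ for the last level $j$ of block $i$. The displacements $f^i$ are defined backwards. Put $f^I=0$. Once $u^i$ is known, put, for each level $j$ of block $i$,

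$$w_j(f^{i-1})=\tau\lambda^{2s_j},\qquad e_j(f^{i-1})=\frac{\|u^i-b_{\nu_j}\|^2}{d\,D_j^2}.\tag{9}$$

We take $\tau>0$ so small that the first number is always at most one. If $f^i\in[0,1]^{a_i}$, then the digit expansion gives

$$u^i-b_{\nu_j}\in[0,D_j]^{a_i},\qquad u^i\in[0,R]^{a_i},\tag{10}$$

and hence $f^{i-1}\in[0,1]^{a_{i-1}}$. So (10) holds in every block. Property (T2) follows from (9), since $b^{i-1}$ is determined by $\nu_{j-1}$.

*The affine functions.* Put $A_\emptyset=0$. If the length $j$ of $\nu$ lies in block $i$, put

$$A_\nu(u)=d\,e_j(u^{i-1}-b_{\nu^-})-\frac{q_i-2b_\nu^Tu^i+\|b_\nu\|^2}{D_j^2}+(d+1)A_{\nu^-}(u).$$

We evaluate this at an arbitrary $u_\alpha$. Let $\mu$ be the initial segment of $\alpha$ of length $j$, and write
$$\Delta=\frac{b_\mu-b_\nu}{D_j}\in3\mathbb Z^{a_i},\qquad\Delta^-=b_{\mu^-}-b_{\nu^-},\qquad\zeta=\frac{u^i-b_\mu}{D_j}\in[0,1]^{a_i}.$$
By (9),

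$$A_\nu(u_\alpha)=d\,e_j(\Delta^-)-\left(\|\Delta\|^2+2\zeta^T\Delta\right)+(d+1)A_{\nu^-}(u_\alpha).\tag{11}$$

If $\mu=\nu$, induction on $i$ gives $A_\nu(u_\alpha)=0$. In general, we claim that

$$A_\nu(u_\alpha)\le-\|\Delta\|_1+A_{\nu^-}(u_\alpha)\le-\|\Delta\|_1.\tag{12}$$

The last scale of each block is one, so the induction hypothesis gives $A_{\nu^-}(u_\alpha)\le-\|\Delta^-\|_1$. For $i=1$ both sides are zero. Also $\|\Delta\|^2+2\zeta^T\Delta\ge\|\Delta\|_1$, because every nonzero entry of $\Delta$ has absolute value at least 3. Inserting these bounds in (11) proves (12).

If $\mu\ne\nu$, then $\Delta\ne0$ or $\mu^-\ne\nu^-$. Hence (12) and induction give $A_\nu(u_\alpha)\le-3$.

*Scaling.* Divide each $u^i$ by $R$ and each $q_i$ by $dR^2$. The points now lie in $[0,1]^d$, and (T2) still holds with $\tau/R$ in place of $\tau$. Since $\|b_\nu\|\le\sqrt d\,R$ and $D_j\ge1$, the gradients of the $A_\nu$ in the new coordinates have norm at most $C_0R^2$. Here $C_0\ge6$ can be chosen to depend only on $d$ and $I$.

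Take $R=(C_0\epsilon)^{-1/2}$ and multiply every $A_\nu$ by $\epsilon$. Then (T1) holds. Finally,
$$N_j\le R^{a_i/p_i}\le R^{2t}\le(6\epsilon)^{-t},\qquad N_1\cdots N_p=\prod_i\beta_i^{a_ip_i}\ge R^a\prod_i6^{-a_ip_i}.\qquad\square$$

The two lemmas combine as follows.

**Theorem 4.3.** Let $n,t\ge2$ be integers such that
$$a:=n-4t-4-\lceil\log_tn\rceil\ge1.$$
There are $c_1,\epsilon_1>0$, depending only on $n$ and $t$, with the following property. For every $M\ge10n^4$ and $0<\epsilon\le\epsilon_1$, some tie-free problem with $X=[-1,1]^n$, $Y=Y_M$ and $K=3$ takes at least
$$c_1M\epsilon^{-a/2}$$
iterations. For a suitable choice of $t$, the exponent is $n/2-O(\log n/\log\log n)$ as $n\to\infty$.

**Proof:** Write $a=a_1+\dots+a_I$ as in Lemma 4.3. Then $t^{I-1}<n$, so $I\le\lceil\log_tn\rceil$. Put $h=2t+1$. Since $a+I+2+2h\le n$, we can append zero coordinates to the tree of Lemma 4.3 until its dimension is $n-2h$.

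Lemma 4.2 now applies, because $(h-1)/2=t$. From $p\le n/2$ we get $40np^3\le5n^4\le M/2$, which proves the bound. For the last assertion, take $t=\lceil\sqrt{\log n}\,\rceil$. □

The set $L$ in this construction uses $O(n^3)$ linear constraints, however small $\epsilon$ is.

## 5 An example problem

One binary variable is already enough to force a polynomial number of iterations, although with a smaller exponent. In the following example the two assignments steer each other.

Let $h\ge2$, $0<\epsilon\le\frac12$ and $Q_1=[-2,2]^h$. Let $a_s$ be a point of $Q_s$ farthest from the origin, and put
$$\theta_s=a_s/\|a_s\|,\qquad Q_{s+1}=\{v\in Q_s\mid\theta_s^Tv\le1\}.$$
The norms $\|a_s\|$ do not increase. The points with $\|a_s\|>1+\epsilon$ are more than $\epsilon$ apart, so there are finitely many of them, say $a_1,\dots,a_N$. Their directions $\theta_s$ are distinct.

For each unit vector $\theta$, the point $(1+2\epsilon)\theta$ lies in $Q_1\setminus Q_{N+1}$. Hence $\|\theta-\theta_s\|<2\sqrt\epsilon$ for some $s\le N$. Projecting onto $\mathbb R^{h-1}$ and comparing volumes gives $N\ge(4\epsilon)^{-(h-1)/2}$.

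Put $\lambda=8h/\epsilon$ and $\varphi_s(v)=a_s^T(a_s-v)/(8h)$. For $s\le N$, this function is at most one on $Q_1$ and exceeds $1/\lambda$ on $Q_{s+1}$. On $Q_s$ it is nonnegative and vanishes only at $a_s$.

The variables of the problem are $v_0,v_1\in Q_1$, $w_0,w_1\in[0,1]$ and $y\in\{0,1\}$, so $n=2h+2$. The objective is $w_0+w_1$. Linear constraints force $v_{1-\sigma}=0$ and $w_{1-\sigma}=0$ when $y=\sigma$. For $k=1,\dots,2N$, write $s=\lceil k/2\rceil$ and $\sigma=k\bmod2$, and put
$$\tau_k=\lambda^{2(k-2N-2)},\qquad P_k=\tau_k+\lambda^3\tau_k\varphi_s(v_\sigma)-w_\sigma.$$
We also impose $P_1\le0$ when $y=1$, and $w_0\ge\tau_2$ when $y=0$.

The planned point $z^k$ has $y=\sigma$, $v_\sigma=a_s$ and $w_\sigma=\tau_k$. With $P_{2N+1}=0$, its cut is
$$l_k=\begin{cases}\theta_s^Tv_\sigma-1,&y=\sigma,\\ \epsilon P_{k+1},&y=1-\sigma.\end{cases}$$
The variables in each line vanish at the other assignment. The two lines are therefore restrictions to $L$ of one affine function, whose $x$-gradient has norm at most 2.

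We have $l_k(z^k)=\|a_s\|-1>\epsilon$. The other cuts made at the same assignment are smaller at $z^k$, and the earlier ones are nonpositive there. For the cuts made at the other assignment, note that $P_k(z^k)=0$ and $(1+\lambda^3)\tau_i\le\lambda^4\tau_i\le1$. These cuts are thus at most $\epsilon$ at $z^k$, and the earlier ones are nonpositive. Condition (a) of Lemma 4.1 follows.

Now take a point of $\Omega_k$. If $y=\sigma$, then $v_\sigma\in Q_s$ and $P_k\le0$. The objective is then at least $\tau_k$, with equality only at $z^k$. If $y=1-\sigma$ and $k>1$, the inequalities $l_{k-1}\le0$ and $P_{k-1}\le0$ make the objective larger than $\lambda^2\tau_{k-1}=\tau_k$. For $k=1$ the same conclusion follows from $w_0\ge\tau_2$. Hence (b) holds.

The resulting problem is tie-free and takes at least $2(4\epsilon)^{-(n-4)/4}$ iterations. With six continuous variables and one binary variable, this is $\epsilon^{-1/2}$.

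## 6 Conclusions

For a linear objective and fixed $n\ge2$, $K$ and $r$, the worst-case number of ECP iterations has the exact order $|Y|\epsilon^{-(n-1)/2}$ as $\epsilon\to0$. When there are sufficiently many assignments, the same order holds under every rule for choosing MILP solutions and subgradients.

For the fixed set $Y_M$ with $M\ge10n^4$, such rules can lower the exponent by at most $O(\log n/\log\log n)$. We have not determined the exact exponent for tie-free problems in this case. The lower bounds assume exact arithmetic, and the tie-free problems use coefficients of widely different sizes, so they describe the worst case and not typical performance.
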